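# AN EXPONENTIAL LOWER BOUND FOR THE JENKINS–TRAUB THREE-STAGE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jenkins and Traub proved that their algorithm for real polynomials converges if its fixed-shift stage is long enough. We show that, in exact arithmetic, this stage may have to be exponentially long. For every sufficiently large even $n$ and sufficiently large $\tau$, there is a polynomial of degree $n$ with $\tau$-bit integer coefficients on which the third stage never converges to a factor unless $2^{\Omega(n\tau)}$ steps precede it. This holds for every shift on the circle which they prescribe, and for all nearby real polynomials. The complex algorithm obeys the same bound over the Gaussian integers.

For the real algorithm with a random shift on that circle and a bounded first stage, $2^{O(n(\tau+\log n))}$ steps suffice with high probability. Thus the exponent is sharp up to a constant factor when $\tau\ge\log n$.

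The main step is a proof that the complex variable-shift iteration has an attracting cycle of period 15 for some polynomial of degree 6. The constants in the lower bound are not explicit.

**TABLE OF CONTENTS**

1. Introduction
2. The algorithm in terms of weights
3. An unstable cycle and its response to forcing
4. A family of cycles
5. The variable-shift iteration has an attracting cycle
6. Reaching the cycle from equal weights
7. Proof of the lower bound
8. An upper bound
9. Consequences for the implementation

## 1. Introduction.

We study the cost of the three-stage algorithm of Jenkins and Traub [6] for a real polynomial

$$P(z)=a_0\prod_i(z-\rho_i)^{m_i},\qquad P(0)\ne0 .$$

The algorithm takes $M$ steps with no shift, then $L-M$ steps with a fixed quadratic shift, and then begins a variable-shift iteration. Theorem 7.1 of [6] guarantees convergence for sufficiently large $L$ and gives no bound on $L$. Slow convergence of Stage 2 does not by itself force $L$ to be large, since Stage 3 might recover from almost any start. We prove the following, in exact arithmetic.

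(i) The complex variable-shift iteration has an attracting cycle for a sextic with simple zeros.

(ii) For large even $n$ and large $\tau$, some integer polynomials of degree $n$ and height at most $2^\tau$ require $L\ge2^{\Omega(n\tau)}$, for every shift on the circle used in [6, § 9]. The complex algorithm [5] obeys the same bound over the Gaussian integers.

(iii) For bounded $M$ and a random shift on that circle, $L=2^{O(n(\tau+\log n))}$ suffices in the real algorithm with high probability.

(iv) With the rule of [6, § 9] for ending Stage 2, the real algorithm fails on an open set of polynomials.

We know of no earlier superpolynomial lower bound for either algorithm. Ford [3] improved the local result for the complex iteration to R-order $2.618\ldots$. McMullen's impossibility theorem [9] concerns rational maps of one variable, and does not cover an iteration which also updates a polynomial.

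The closest results concern other methods. Failure on open sets was shown by Batterson and Smillie [2] for nonsymmetric Rayleigh quotient iteration, by Reinke, Schleicher and Stoll [11] for the Weierstrass method, and by Grabbel, Srkalovic and Schleicher [4] for the Ehrlich–Aberth method. The cycles in [11] and [4] were found by computer. Ours comes from a perturbation argument, and we must also force the algorithm's own randomized start into its basin.

We borrow three ideas: assigning eigenvalues by a periodic feedback gain (Aeyels and Willems [1]), approximating by sums of simple fractions with unit residues (see Korevaar [7]), and producing tight clusters from small integer coefficients (Mignotte [10]).

After the preliminaries of § 2, we prove (i) in §§ 3–5. We deduce (ii) in §§ 6 and 7, and prove (iii) and (iv) in §§ 8 and 9.

## 2. The algorithm in terms of weights.

Every $K$ polynomial of [6] has the form $\sum c_iP(z)/(z-\rho_i)$. We call $c_i$ the *weight* of $\rho_i$. Only ratios of weights matter. For numbers $W_i$ put

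$$\mathcal S[W]=\frac{\sum W_i\rho_i}{\sum W_i},\qquad
\mathcal Q[W]=\frac{\sum_{i<k}W_iW_k(\rho_i-\rho_k)^2(z-\rho_i)(z-\rho_k)}{\sum_{i<k}W_iW_k(\rho_i-\rho_k)^2}.\tag{2.1}$$

The fixed shift $\sigma$ has zeros $s_{1,2}=\beta e^{\pm i\vartheta}$, where $0<\beta\le\min|\rho_i|$. In [6, § 9], $\vartheta$ is uniformly random and $\beta$ is the *Cauchy radius*. This is the radius at which the moduli of the nonconstant terms of $P$ sum to $|P(0)|$. We assume $L\ge1$. After Stage 2,

$$c_i=m_i\rho_i^{-M}\sigma(\rho_i)^{M-L}.\tag{2.2}$$

By [6, (2.15), (4.14)], the quadratic iteration starts at $\sigma^{(L)}=\mathcal Q[c_i\rho_i^{-2}\sigma(\rho_i)^{-1}]$ and repeats

$$c_i'=c_i/\sigma^{(\lambda)}(\rho_i),\qquad \sigma^{(\lambda+1)}=\mathcal Q[c_i\rho_i^{-2}\sigma^{(\lambda)}(\rho_i)^{-2}].\tag{2.3}$$

The linear iteration starts at $s=\operatorname{Re}\mathcal S[c_i/(\rho_i-s_1)]$ and repeats

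$$T:\qquad c_i'=c_i/(\rho_i-s),\qquad s'=\mathcal S[c_i(\rho_i-s)^{-2}].\tag{2.4}$$

It is chosen when one zero minimizes $|\sigma(\rho_i)|$, and (2.3) is chosen when two do. The complex algorithm has $\sigma=z-s_1$, omits the real part, and always uses $T$.

Normalize $c_1=1$. Call $(c,s)$ *regular* if no denominator in (2.4) vanishes. Then $T$ is holomorphic there. A cycle of regular points is *attracting* if all eigenvalues of the derivative of its return map lie in the open unit disk.

**LEMMA 2.1.** *Let an orbit $\xi_t$ of regular points converge to an attracting cycle. For each small $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Suppose $|\xi_0'-\xi_0|\le\varepsilon'$, and $|\xi_{t+1}'-T\xi_t'|\le\varepsilon'$ for as long as $|\xi_t'-\xi_t|\le\varepsilon$. Then $|\xi_t'-\xi_t|\le\varepsilon$ for all $t$. If the errors $\xi'_{t+1}-T\xi'_t$ tend to zero, so does $\xi_t'-\xi_t$.*

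*Proof.* In suitable norms $T$ is a contraction from a small ball about each point of the cycle to a ball about the next. Continuity handles the finitely many steps before the orbit is well inside these balls. ∎

## 3. An unstable cycle and its response to forcing.

Our sextic will have the zeros $\pm1$, three zeros $\rho_0,\rho_1,\rho_2$ of small weights $w_0,w_1,w_2$, and a distant zero $\rho_*=2/h-1$ of weight $c_*$. The zeros $\pm1$ carry an unstable cycle through $s=\infty$. The distant zero supplies feedback whenever the shift passes near it. The other three zeros set the distances of these passages, and hence the gains.

Give $1$ the weight $1$ and $-1$ the weight $-d$. Put

$$x=\frac{s-1}{s+1},\qquad N(\rho,x)=\frac{\rho-s}{1-s}=\frac{\rho+1}2-\frac{\rho-1}{2x}.$$

A step of $T$ divides each weight by $N(\rho_i,x)$, and $x'$ solves $\sum c_iN(\rho_i,x')/N(\rho_i,x)^2=0$. Thus

$$d'=dx,\qquad x'=\frac{dx^2+\frac12\sum_k(\rho_k-1)w_kN(\rho_k,x)^{-2}+(1-h)b}{1+\frac12\sum_k(\rho_k+1)w_kN(\rho_k,x)^{-2}+b},\tag{3.1}$$

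where

$$b=c_*/\bigl(hN(\rho_*,x)^2\bigr).\tag{3.2}$$

For now we ignore (3.2) and treat $b$ as an input $b_t$ of period 15.

Let $\zeta=e^{2\pi i/11}$ and $\omega=e^{2\pi i/3}$. When $w=b=0$, the map is $(d,x)\mapsto(dx,dx^2)$. It has the 5-cycle

$$(x_0^\circ,\dots,x_4^\circ)=(1,\zeta,\zeta^3,\zeta^{-3},\zeta^{-1}),\qquad d^\circ_t=x^\circ_{t+1}/(x^\circ_t)^2 .$$

To first order, the deviation $X_t$ of $(\log d,\log x)$ from this cycle obeys

$$X_{t+1}=GX_t+f_t\mathbf e,\qquad G=\begin{pmatrix}1&1\\1&2\end{pmatrix},\quad\mathbf e=\begin{pmatrix}0\\1\end{pmatrix},\tag{3.3}$$

where the *force* $f_t$ comes from $w$ and $b$. The second component $e_t$ of $X_t$ satisfies

$$e_{t+1}-3e_t+e_{t-1}=f_t-f_{t-1}.\tag{3.4}$$

We have $\mathbf e^{\mathsf T}G^m\mathbf e=F_{|2m+1|}$, a Fibonacci number. If $f_{t+5}=\omega^kf_t$, the 15-periodic solution therefore has $e_{t+5}=\omega^ke_t$ and

$$e_0=\frac{\sum_{t=0}^4(\omega^kF_{9-2t}-F_{2t+1})f_t}{\omega^{2k}-123\omega^k+1}.\tag{3.5}$$

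Indices of triples are taken modulo 3, and hats denote Fourier coefficients: $v_j=\sum_k\hat v_k\omega^{jk}$. The input at time $5j$ exerts the force $v_j=(\zeta^{-1}-1)b_{5j}$. We denote the other twelve inputs by $\psi$. By (3.5), the response of $e_0$ to $\hat v_k$ is $g_k\hat v_k$, where

$$g_k=(34\omega^k-1)/(\omega^{2k}-123\omega^k+1)\ne0 .$$

Write $N_t=N(\rho,x_t^\circ)$, so that $N_0=1$. Let $\alpha_1=\cot^2(\pi/11)$ and $\alpha_2=\cot^2(3\pi/11)$. Then

$$\Omega(\rho):=N_1N_2N_3N_4=\frac{(\rho^2+\alpha_1)(\rho^2+\alpha_2)}{(1+\alpha_1)(1+\alpha_2)} .$$

Let $E_k$ be the set of roots of $\Omega=\omega^{-k}$ other than $\pm1$. All these roots are simple. The set $E_0$ has two elements, and $E_1,E_2$ have four each. A weight $w$ at $\rho\in E_k$ is multiplied by $\omega^k$ in five steps. It exerts the force $-wf_t$, where

$$f_t=N_{t+1}/(N_0\cdots N_{t-1}N_t^2).\tag{3.6}$$

Denote the response of $e_0$ by $A(\rho)w$.

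**LEMMA 3.1.** *$A(\rho)\ne0$ on $E_0\cup E_1\cup E_2$. On $E_0$, also $f_1\ne f_3$ and $-3+3/N_1+1/N_2-1/N_4\ne0$.*

*Proof.* Put $r=(\rho-1)(\zeta^{-1}-1)/2$. Then $N(\rho,\zeta^l)=1-r(\zeta^{-l}-1)/(\zeta^{-1}-1)$. The coefficient of $r$ is a cyclotomic unit when $11\nmid l$. Hence $r$ is an algebraic integer and the $N_t$ are units. Reduce modulo a prime ideal above 11. Then $\zeta\equiv1$ and

$$(N_1,N_2,N_3,N_4)\equiv(1-r,\,1-3r,\,1+3r,\,1+r),\qquad\Omega\equiv1+r^2-2r^4 .$$

Let $k=0$. The double root $r\equiv0$ of $\Omega\equiv1$ comes from $\rho=\pm1$, so $r^2\equiv6$ on $E_0$. This gives

$$(f_0,f_1,f_3,f_4)\equiv(1-r,\ 5+r,\ 2+7r,\ 2-2r).$$

The numerator of (3.5) is $11(3f_0+f_1-f_3-3f_4)$, and the expression in parentheses reduces to $-3r$. The other two quantities reduce to $f_1-f_3\equiv3-6r$ and $7+4r$. None vanishes when $r^2\equiv6$.

Let $k=1,2$. Then $\Omega^2+\Omega+1=0$ and $r\not\equiv0$. The numerator of (3.5) reduces to $(\omega^k-1)(f_0+2f_1+5f_2+2f_3+f_4)$. The second factor, multiplied by $\Omega^2$, is

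$$N_1\Omega^2+2N_2^3N_3^2N_4^2+5N_1N_3^3N_4^2+2N_1N_2N_4^3+N_1N_2N_3\equiv r^4Y(r),$$

where $Y=-4+4r-3r^2+2r^3+4r^4-4r^5$. As polynomials modulo 11,

$$Y(r)Y(-r)\equiv4(1-r^2)(\Omega^2+\Omega+1)+4(1+r^2)^2 .$$

So $Y(r)\equiv0$ would give $r^2\equiv-1$, $\Omega\equiv-2$ and $\Omega^2+\Omega+1\equiv3$, a contradiction. ∎

Since $G^{15}-I$ is invertible, small $w,v,\psi,h$ determine a unique nearby solution of (3.1) with $(d_{15},x_{15})=(d_0,x_0)$. Along it, a weight at $\rho$ is multiplied by $e^{\Theta(\rho)}$, where

$$\Theta(\rho)=-\sum_{t=0}^{14}\log N(\rho,x_t).$$

Periodicity of $d$ gives $\Theta(\pm1)=0$ and $\sum e_t=0$. The first variation of $\Theta$ is therefore

$$-\frac{\rho+1}2\sum_{t=0}^{14}\frac{e_t}{N_t}.\tag{3.7}$$

It vanishes when $e_{t+5}=\omega^ke_t$ with $k=1,2$.

Fix $\rho_0^\circ\in E_0$ as the position of $w_0$. In the Taylor series of $\Theta(\rho)$, let $U(\rho)$, $V(\rho)$, $Q(\rho)$ be the coefficients of $w_0$, $\hat v_0$, $\hat v_1\hat v_2$.

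**LEMMA 3.2.** *$V(\rho_0^\circ)\ne0$. There are $\rho_1^\circ\in E_1$ and $\rho_2^\circ\in E_2$ such that the three vectors $(U,V,Q)(\rho_k^\circ)$ are linearly independent.*

*Proof.* By (3.4), the response to $\hat v_0=1$ is $(e_0,\dots,e_4)=(-3,3,1,0,-1)/11$. So $V(\rho_0^\circ)\ne0$ by (3.7) and Lemma 3.1. The five functions $1/N_t$ are linearly independent. If $U$ were a multiple of $V$, then (3.4) would force $f_1=f_3$ in (3.6). Thus $U$ and $V$ are independent.

The poles of the rational functions $U,V,Q$ lie among the five shifts of the cycle, one of which is $\infty$. They have order at most one for $U,V$ and at most two for $Q$. Expanding the terms $t=0,5,10$ of $\Theta$ gives $Q\sim\frac34g_1g_2\rho^2$ at infinity. Hence $U,V,Q$ are independent. All three vanish at $\pm1$.

Map $\rho$ to the class of $(U,V,Q)(\rho)$ in the plane $\mathbb C^3/\mathbb C(U,V,Q)(\rho_0^\circ)$. If $E_1$ or $E_2$ mapped to zero, a nontrivial combination of $U,V$ would have seven zeros and at most five poles. If $E_1\cup E_2$ mapped into a line through zero, a nontrivial combination of $U,V,Q$ would have eleven zeros and at most ten poles. So each image contains a nonzero vector, and together they span the plane. We may therefore choose an independent pair, one from each. ∎

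We write $A_k,U_k,V_k,Q_k$ for the values at $\rho_k^\circ$, and $\mathbf U,\mathbf V,\mathbf Q$ for the corresponding columns. The matrix $D=\operatorname{diag}(-3\Omega'(\rho_k^\circ)/\Omega(\rho_k^\circ))$ is invertible.

## 4. A family of cycles.

We first make the weights $w_k$ periodic. The equations $\Theta(\rho_k)=0$ have Jacobian $D$ with respect to $\boldsymbol\rho=(\rho_0,\rho_1,\rho_2)$ at the unperturbed cycle. They determine $\boldsymbol\rho$ holomorphically in $(w,v,\psi,h)$, where $w$ denotes the weights at time 0.

Put $u_j=\log(x_{5j}/(1-h))$. To first order, when $\psi=0$,

$$\hat u_k=A_kw_k+g_k\hat v_k+h\delta_{k0},\qquad -D(\boldsymbol\rho-\boldsymbol\rho^\circ)=\mathbf Uw_0+\mathbf V\hat v_0 .\tag{4.1}$$

Since $A_k\ne0$, we may take $(h,u,v,\psi)$ as independent variables and write $\boldsymbol\rho=\Xi(h,u,v,\psi)$. Shifting time by five steps carries solutions to solutions. By uniqueness, $\Xi(h,u,v,0)$ is invariant under simultaneous cyclic permutation of $u$ and $v$.

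For the same reason the solution with $u=v=\psi=0$ has period 5. It has $w_1=w_2=0$, since five steps multiply these weights by numbers close to $\omega$ and $\omega^2$.

We now restore the distant zero. Let $\eta=h^5/\prod_{t=1}^4(1-1/x_t^\circ)$, and write $u=\eta\epsilon$, $v=\eta\phi$, $\psi=h^{11}\tilde\psi$.

**LEMMA 4.1.** *Let $a=(a_0,a_1,a_2)$ have nonzero entries. For small $h\ne0$ there is a regular orbit of $T$ which repeats after 15 steps and has*

$$c_*=\frac{\eta^3a_j}{h(\zeta^{-1}-1)}\quad\text{at time }5j.$$

*Locally in $a$, the quantities $\epsilon,\phi,\tilde\psi$ are holomorphic in $(a,h)$ up to and including $h=0$, where*

$$\epsilon_j=a_j/a_{j+1},\qquad\phi_j=a_{j+1}^2/a_j .\tag{4.2}$$

*Proof.* For bounded $\epsilon,\phi,\tilde\psi$ we have $x_t=x_t^\circ+O(h)$. Hence

$$hN(\rho_*,x_{5j})=1-e^{-\eta\epsilon_j},\qquad hN(\rho_*,x_t)=1-1/x_t^\circ+O(h)\quad(5\nmid t).$$

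The five steps from time $5j$ multiply $c_*$ by $(1+O(h))/\epsilon_j$. So we need $a_{j+1}=a_j/\epsilon_j+O(h)$.

At time $5j$, equation (3.2) reads $\phi_j=a_j/\epsilon_j^2+O(h)$. At the other times $c_*=O(\eta^2)$ and the right side of (3.2) is $O(h^{11})$. There (3.2) equates $\tilde\psi$ to a function of $(a,\epsilon)$, up to $O(h)$.

These equations are holomorphic at $h=0$. There they are triangular in $(\epsilon,\phi,\tilde\psi)$, have nonsingular Jacobian, and give (4.2). The implicit function theorem applies.

For $h\ne0$ no $N(\rho_i,x_t)$ vanishes, and the denominator in (3.1) is near 1. Also $x_{5j}=1-h+O(h^5)\ne1$, so the shifts are finite. The orbit is therefore regular. ∎

With the values (4.2), put $y_k=\hat\epsilon_k-g_k\hat\phi_k$. By (4.1) and the remark on period 5,

$$w_0=-h/A_0+O(h^2),\qquad w_k=\eta\,(y_k/A_k+O(h)),\quad k=1,2.\tag{4.3}$$

Moreover, differentials with respect to $a$ at fixed $h$ satisfy

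$$dw_k=\eta\,(dy_k/A_k+O(h)),\qquad -D\,d\boldsymbol\rho=\eta\,(\mathbf U\,dy_0/A_0+\mathbf V\,d\hat\phi_0+O(h)),\tag{4.4}$$

the first of these for all three $k$.

## 5. The variable-shift iteration has an attracting cycle.

We linearize about the orbit of Lemma 4.1, holding the zeros fixed. Measure variations of $\log d$, $\log x$ and $w$ in units of $\eta$, and let $\gamma$ be the variation of $\log c_*$.

The variation of $\log N(\rho_*,x)$ is $(1/\epsilon_j+O(h))e_{5j}$ at time $5j$, and $O(h)e_t$ at other times. By (3.1) and (3.2), the derivative of each step is then holomorphic at $h=0$. Since $w_k$ returns as $w_ke^{\Theta(\rho_k)}$, the return map has derivative

$$J=\begin{pmatrix}J_{11}&J_{12}\\ \operatorname{diag}(w)J_{21}&I+\operatorname{diag}(w)J_{22}\end{pmatrix}.$$

The first block of variables is $(X,\gamma)$, and $(J_{21},J_{22})$ gives the variations of $\Theta(\rho_k)/\eta$. At $h=0$, $J_{11}$ is the return map of (3.3) with

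$$f_{5j}=\phi_j(\gamma-2e_{5j}/\epsilon_j),\qquad\gamma'=\gamma-e_{5j}/\epsilon_j\tag{5.1}$$

at the times $5j$. At other times $f_t=0$ and $\gamma'=\gamma$. Let $\chi_a(\mu)$ be its characteristic polynomial. As $h\to0$, three eigenvalues of $J$ tend to the zeros of $\chi_a$ and three tend to 1.

We shall twice use the following fact. Three Laurent polynomials in $a$ have nonzero Jacobian if their lexicographically leading exponent vectors are independent. Indeed, the determinant formed with the operators $a_j\partial/\partial a_j$ then has as leading term the determinant of these vectors times the product of the three leading terms.

Define $S_l=\sum_j\phi_j/\epsilon_{j+l}$. By (4.2), the leading exponents of $S_0,S_1,S_2$ are $(3,0,-2)$, $(1,1,-1)$, $(2,-1,0)$. These are independent.

**LEMMA 5.1.** *The rational map from $a$ to the three nonleading coefficients of $\chi_a$ has a Jacobian which is not identically zero.*

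*Proof.* Let $\Delta=\det(\mu I-G^{15})$ and

$$\pi_m=\Delta\,\mathbf e^{\mathsf T}(\mu I-G^{15})^{-1}G^m\mathbf e=\mu F_{2m+1}-F_{29-2m},\qquad 0\le m\le14.$$

When $\phi=0$ the characteristic polynomial is $(\mu-1)\Delta$. To find the term linear in $\phi_j$, start the period at time $5j$, apply a unit force there, and require the state to return multiplied by $\mu$. The values of $e$ at times $5j$, $5j+5$, $5j+10$ are then $\pi_{14}/\Delta$, $\mu\pi_4/\Delta$, $\mu\pi_9/\Delta$. The initial $\gamma$ satisfies

$$(\mu-1)\Delta\gamma=-\pi_{14}/\epsilon_j-\mu\pi_4/\epsilon_{j+1}-\mu\pi_9/\epsilon_{j+2}.$$

The rank-one feedback (5.1) multiplies the characteristic polynomial by $1-\phi_j(\gamma-2e_{5j}/\epsilon_j)$. Summing over $j$,

$$\chi_a=(\mu-1)\Delta+(2\mu-1)\pi_{14}S_0+\mu\pi_4S_1+\mu\pi_9S_2+O(|\phi|^2).$$

The three quadratics multiplying the $S_l$ are independent. Only the first has a constant term, and $F_9F_{11}\ne F_{19}F_{21}$.

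Replacing $a$ by $ta$ fixes $\epsilon$ and multiplies $\phi$ by $t$. As $t\to0$, the Jacobian at $ta$ thus tends to a nonzero multiple of the Jacobian of $(S_0,S_1,S_2)$. ∎

**LEMMA 5.2.** *Suppose $a$ lies outside a certain proper algebraic set and $\chi_a(1)\ne0$. Then the eigenvalues of $J$ which tend to 1 have the form $1+\nu_i$, where*

$$\nu_1\sim\kappa_1h,\qquad\nu_2\sim\kappa_2h^5,\qquad\nu_3\sim\kappa_3h^m,$$

*with $\kappa_1\kappa_2\kappa_3\ne0$ and an integer $m>5$.*

*Proof.* The $\nu_i$ are the small roots of

$$\det(\nu I-\operatorname{diag}(w)\mathcal K)=0,\qquad\mathcal K(\nu,h)=J_{22}+J_{21}((1+\nu)I-J_{11})^{-1}J_{12}.\tag{5.2}$$

Differentiate the periodicity conditions with respect to $a$ and eliminate $(X,\gamma)$. The zero $\rho_k$ enters (3.1) only with the factor $w_k=O(h)$. We obtain

$$\mathcal K(0,h)\,\frac{\partial w}{\partial a}=-(D+O(h))\,\frac{\partial\boldsymbol\rho}{\partial a}.\tag{5.3}$$

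*The matrix at $h=0$.* Suppose $y$ is a system of local coordinates for $a$, and put $\Gamma_l=\partial\hat\phi_0/\partial y_l$. By (4.4) and (5.3),

$$\mathcal K_{kl}(0,0)=U_k\delta_{l0}+V_kA_l\Gamma_l .\tag{5.4}$$

This matrix has rank at most two.

Put $n_k=\sum_j\omega^{jk}/\epsilon_j$. The relation $\epsilon_0\epsilon_1\epsilon_2=1$ gives $\sum n_k\,d\hat\epsilon_k=0$. Also

$$3n_k\hat\phi_k=\sum_l\omega^{lk}S_l,\qquad3n_k\hat\epsilon_k=\sum_l\omega^{lk}\sum_j\epsilon_j/\epsilon_{j+l}.$$

In each formula, different $l$ contribute different monomials. So the three functions $n_k\hat\phi_k$ are linearly independent, as are the three functions $n_k\hat\epsilon_k$. In particular $\Sigma=\sum g_kn_k\hat\phi_k$ is not identically zero.

Write $a=ta'$ with $a'_0=1$. Then $y_k=\hat\epsilon_k(a')-tg_k\hat\phi_k(a')$, and $a'$ parametrizes the surface $\epsilon_0\epsilon_1\epsilon_2=1$. At $t=0$ we have $\sum n_k\,dy_k=-\Sigma\,dt$. Hence $y$ is a coordinate system for generic $a$, and $\Gamma_k\to-\hat\phi_0n_k/\Sigma$ as $t\to0$.

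It follows that $\Gamma_0$ is nonconstant and that $y_1\Gamma_1$, $y_2\Gamma_2$ are linearly independent. By Lemma 3.2, for generic $a$,

$$U_0+V_0A_0\Gamma_0\ne0,\qquad\sum_{k=1}^2(U_0V_k-U_kV_0)y_k\Gamma_k\ne0,\qquad y_1y_2\ne0 .\tag{5.5}$$

*The determinant for $h\ne0$.* By cyclic invariance, the part of $\Xi(h,u,v,0)$ linear in $(u,v)$ is $\mathbf m_1(h)\hat u_0+\mathbf m_2(h)\hat v_0$. By (4.1), $\mathbf m_1(0)$ and $\mathbf m_2(0)$ span the same plane as $D^{-1}\mathbf U$ and $D^{-1}\mathbf V$. Let $\ell(h)$ be the linear functional $\det(\mathbf m_1(h),\mathbf m_2(h),\cdot)$. Let $q(u,v)$ be the quadratic part of $\ell(0)\Xi(0,u,v,0)$. Along our family,

$$\ell(h)\bigl(\boldsymbol\rho-\Xi(h,0,0,0)\bigr)=\eta^2\bigl(q(\epsilon,\phi)+O(h)\bigr),$$

since $\psi=O(h^{11})$. Consequently

$$\det\frac{\partial\boldsymbol\rho}{\partial a}=\eta^4\left(\det\frac{\partial(\hat\epsilon_0,\hat\phi_0,q(\epsilon,\phi))}{\partial a}+O(h)\right).\tag{5.6}$$

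Consider the forced solutions with $w=\psi=h=\hat v_0=0$. On them $\hat u_0$ vanishes to first order. The coefficient of $\hat v_1\hat v_2$ in $\ell(0)\boldsymbol\rho$ is $-\ell(0)D^{-1}\mathbf Q$, which is nonzero by Lemma 3.2. So $q$ is not a form in $\hat u_0,\hat v_0$ alone.

Modulo such forms, the cyclically invariant form $q(\epsilon,\phi)$ is therefore a nontrivial combination of

$$\textstyle\sum\epsilon_j\epsilon_{j+1},\qquad\sum\epsilon_j\phi_j,\qquad\sum\epsilon_j\phi_{j+1},\qquad\sum\phi_j\phi_{j+1}.$$

Their leading exponents are $(1,0,-1)$, $(1,0,0)$, $(2,1,-2)$, $(2,-1,1)$. These are distinct, and none is orthogonal to $(1,1,2)$. The leading exponents $(1,-1,0)$ and $(2,0,-1)$ of $\hat\epsilon_0$ and $\hat\phi_0$ span the plane orthogonal to $(1,1,2)$. Hence the determinant on the right of (5.6) is nonzero for generic $a$. By (5.3), $\det\mathcal K(0,h)\ne0$ for small $h\ne0$.

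*The roots.* Expand (5.2) in principal minors and use (4.3). This gives

$$\nu^3-hC_1\nu^2+h^6C_2\nu-h^{11}C_3=0,$$

with $C_i$ holomorphic in $(\nu,h)$. By (5.4) and (5.5), $C_1C_2\ne0$ and $C_3=0$ at the origin. We have just shown that $C_3(0,h)\not\equiv0$.

Substituting $\nu=h\nu'$ and dividing by $h^3$ gives the simple root $\nu'=C_1$ at $h=0$. Substituting $\nu=h^5\nu'$ and dividing by $h^{11}$ gives the simple roots $C_2/C_1$ and $0$. All three continue holomorphically in $h$, and the last is not identically zero. ∎

**THEOREM 5.1.** *For some complex polynomial of degree 6 with simple zeros, $T$ has an attracting cycle of period 15 on which all weights are nonzero.*

*Proof.* By Lemma 5.1 and Chevalley's theorem, $a\mapsto\chi_a$ maps any nonempty Zariski open set onto a set containing a nonempty Zariski open set of monic cubics. So we may choose $a$, outside the exceptional set of Lemma 5.2, such that all zeros of $\chi_a$ lie in the open unit disk.

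We now choose $\arg h$. The condition $\operatorname{Re}\kappa_1h<0$ holds on an open arc of length $\pi$. This contains an open arc of length $\pi/5$ on which $\operatorname{Re}\kappa_2h^5<0$. The condition $\operatorname{Re}\kappa_3h^m<0$ fails only on disjoint closed arcs of length $\pi/m<\pi/5$. Thus all three conditions hold on some ray. For small $h$ on that ray, all six eigenvalues lie in the open unit disk.

The weights are nonzero by (4.3) and (5.5). The period is a multiple of 5 because the $x_t^\circ$ are distinct, and it is not 5 because $w_1\ne0$. ∎

## 6. Reaching the cycle from equal weights.

Unless $L$ is large, Stage 2 leaves the zeros of a tight cluster with nearly equal weights and puts the shift near their centroid. We now add zeros so that this start leads to the cycle.

**LEMMA 6.1.** *There are distinct nonzero $r_1,\dots,r_p\in\mathbb Q(i)$, with $p\ge6$ and $\sum r_j=0$, for which the orbit of $c=(1,\dots,1)$, $s=0$ under $T$ is regular and converges to an attracting cycle.*

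*Proof.* In terms of $\Phi(z)=\sum c_i/(\rho_i-z)$, a step of $T$ is

$$\Phi\mapsto\frac{\Phi(z)-\Phi(s)}{z-s},\qquad s\mapsto s+\frac{\Phi(s)}{\Phi'(s)}.\tag{6.1}$$

This makes sense for any meromorphic $\Phi$.

Relabel the zeros of Theorem 5.1 as $\rho_1,\dots,\rho_6$, and let $(c^*,s^*)$ lie on the cycle. Let $s_0,\dots,s_5$ be the zeros of the monic sextic taking the values $1/c_i^*$ at $\rho_i$, and let $s_6=s^*$. Define

$$\Phi_6=\sum_i\frac1{(\rho_i-s_0)\cdots(\rho_i-s_5)(\rho_i-z)},$$

$$\Phi_t=(z-s_t)\Phi_{t+1}+(s_{t+1}-s_t)\Phi_{t+1}(s_t),\qquad t=5,\dots,0.$$

If $\Phi_{t+1}(s_t)\ne0$, then (6.1) takes $(\Phi_t,s_t)$ to $(\Phi_{t+1},s_{t+1})$. As a rational function of $s_0,\dots,s_6$, the quantity $\Phi_{t+1}(s_t)$ has a double pole along $s_t=\rho_1$, so it is not identically zero. After a small change in the $s_t$, all six quantities are nonzero and $(\Phi_6,s_6)$ remains in the basin of the cycle. Moreover

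$$\Phi_0=\sum_{i=1}^6\frac1{\rho_i-z}+g(z)$$

for a polynomial $g$.

The shifts on the orbit of $(\Phi_0,s_0)$ are bounded. Choose $R>\max|\rho_i|$ such that $R-|s|>4|\rho_1-s|$ whenever $s$ is within distance 1 of one of them. Let $\tilde g'=g$ with $\tilde g(0)=0$, and put

$$Z_m(z)=(1-\tilde g(z)/m)^m\bigl((z-b_m)^2-m^4\bigr).$$

Here $b_m=O(m)$ is chosen so that the zeros of $Z_m$ and the six $\rho_i$ together have centroid $s_0$. For large $m$ the zeros of $Z_m$ lie outside $|z|\le R$, and $-Z_m'/Z_m\to g$ uniformly on that disk. Separate the multiple zeros slightly, keeping their sum, and adjoin all these zeros to the $\rho_i$.

Start $T$ with unit weights and shift $s_0$. Let $H_t$ be the part of $\Phi$ due to the new zeros at time $t$, normalized by $c_1=1$. Then $H_0$ is as close to $g$ on the disk as we please. By continuity, after six steps $H_6$ is small, and the shift and the first six weights are close to those of $(\Phi_6,s_6)$.

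From then on, while the shifts stay near the reference orbit, the supremum norms on the disk satisfy

$$\|H_{t+1}\|\le\frac{2|\rho_1-s|}{R-|s|}\|H_t\|\le\tfrac12\|H_t\|.$$

The new shift differs from that of the six-zero map by $O(\|H_t\|)$. By Lemma 2.1, the shift and the first six weights converge to the cycle.

Each new weight is multiplied at every step by a factor of modulus less than $1/4$. So the orbit converges to the old cycle extended by zero weights. The derivative there is block triangular, and the extended cycle is attracting.

Finally translate $s_0$ to 0. No zero equals 0, since the start is regular. Convergence to an attracting cycle persists under small changes of the zeros, so we may take them in $\mathbb Q(i)$ with sum zero. ∎

## 7. Proof of the lower bound.

Fix $r_1,\dots,r_p$ as in Lemma 6.1. Constants in this section depend only on them. We show that near two conjugate clusters of this shape, the quadratic iteration imitates $T$.

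**LEMMA 7.1.** *There is $\theta>0$ with the following property. Let $0<\delta<\theta$. Let $P$ be a real polynomial whose zeros in $|z|\le5$ are simple and consist of $z_j=i+\delta r_j'$, $1\le j\le p$, and their conjugates. Assume*

(i) *$|r_j'-r_j|<\theta$ for all $j$;*

(ii) *$|P'(z)/P(z)-2pz/(z^2+1)|<\theta\delta$ on $|z|=5$;*

(iii) *the zeros of $\sigma$ lie in $|z|\le3/2$, at distance at least $\Delta$ from $\pm i$, where $0<\Delta\le1$;*

(iv) *$L\le\theta\Delta/\delta$.*

*Then (2.3) is defined for all $\lambda\ge L$, and the zeros of $\sigma^{(\lambda)}$ stay at distance at least $\theta\delta$ from those of $P$.*

*Proof.* In terms of the moments $\mu_k=\sum W_i\rho_i^k$,

$$\mathcal Q[W]=z^2-\frac{\mu_0\mu_3-\mu_1\mu_2}{\mu_0\mu_2-\mu_1^2}z+\frac{\mu_1\mu_3-\mu_2^2}{\mu_0\mu_2-\mu_1^2}.\tag{7.1}$$

As long as all shifts lie in $|z|\le3/2$, every $W$ that occurs has the form $W_i=1/\Pi(\rho_i)$. Here $\Pi$ is a real polynomial of degree at least 4 with all its zeros in that disk. For $k\le3$, the residue theorem shows that the zeros outside $|z|=5$ contribute

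$$-\frac1{2\pi i}\oint_{|z|=5}\frac{z^k}{\Pi(z)}\left(\frac{P'(z)}{P(z)}-\frac{2pz}{z^2+1}\right)dz$$

to $\mu_k$. On the circle $|\Pi(z)|\ge|\Pi(z_1)|$, factor by factor. Scale $\Pi$ so that $|\Pi(z_1)|=1$. The contribution is then $O(\theta\delta)$, whatever the degree of $\Pi$.

Let $W_j=1/\Pi(z_j)$ and $\tilde r=\sum_{j\le p}W_jr_j'/\sum_{j\le p}W_j$. If these $W_j$ are bounded and their sum is bounded away from zero, then

$$\mu_k=2\operatorname{Re}\Bigl[(i+\delta\tilde r)^k\sum_{j\le p}W_j\Bigr]+O(\theta\delta).$$

The main terms are the moments of two conjugate point masses, for which the denominator in (7.1) is bounded away from zero. Hence $\mathcal Q[W]$ has the zero

$$i+\delta(\tilde r+O(\theta))\tag{7.2}$$

and its conjugate.

Write the upper zero of $\sigma^{(\lambda)}$ as $i+\delta s$. Consider the state consisting of $s$ and the ratios $c_j/c_1$, $j\le p$. At the start $\Pi$ is proportional to $z^{M+2}\sigma^{L-M+1}$. By (iii) and (iv), both $c_j/c_1$ and $W_j/W_1$ equal $1+O(L\delta/\Delta)=1+O(\theta)$. By (7.2), the state is within $O(\theta)$ of the start in Lemma 6.1.

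The closure of the orbit in that lemma is a compact set of regular points. In a fixed small neighborhood of it,

$$\sigma^{(\lambda)}(z_j)=2i\delta(r_j-s)(1+O(\theta)),\qquad z_j^2=-1+O(\theta).$$

Thus (7.2) applies, and a step of (2.3) differs from a step of $T$ by $O(\theta)$. For small $\theta$, Lemma 2.1 keeps the state in this neighborhood forever. There $s$ is bounded, and bounded away from all the $r_j$. ∎

We come to the main result.

**THEOREM 7.1.** *There is $\kappa>0$ such that, for all sufficiently large even $n$ and sufficiently large $\tau$, some $P\in\mathbb Z[z]$ of degree $n$, with coefficients bounded by $2^\tau$ and no real zeros, has the following property. Let $M\le L\le2^{\kappa n\tau}$. Suppose that either*

(a) *$\beta\le\frac34\min|\rho_i|$, which includes the Cauchy radius, and $\vartheta$ is arbitrary; or*

(b) *$\beta\le\min|\rho_i|$ and $|\cos\vartheta|\ge2^{-\kappa n\tau}$.*

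*Then the shifts of either Stage 3 iteration stay a positive distance from the zeros of $P$ for all time. The same is true of all real polynomials of degree $n$ sufficiently near $P$.*

*The corresponding statement holds for the complex algorithm, with $P\in\mathbb Z[i][z]$ and its complex neighbors.*

*Proof.* Let $\Lambda=\lfloor2^{\tau/(4p)}\rfloor$, $m=4\lfloor n/(8p+8)\rfloor$ and $k=n-2pm$. Then $k$ is even and $k\ge2m$. Take

$$P(z)=q_0(1+z^k)\prod_{j=1}^p(\Lambda z-i-r_jz^m)(\Lambda z+i-\bar r_jz^m),$$

where the fixed integer $q_0$ clears denominators. The degree is $n$. The coefficients are integers of size $O(\Lambda^{2p})$, hence at most $2^\tau$ for large $\tau$.

The algorithm commutes with the scaling $Z=\Lambda z$. With $\delta=\Lambda^{-m}$, the factors of the product become $Z-i-\delta r_jZ^m$ and their conjugates. The estimates below hold as $\Lambda\to\infty$, uniformly in $m\ge4$.

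By Rouché's theorem each such factor has exactly one zero $Z_j$ in $|Z|\le5$, and $Z_j-i=O((5/\Lambda)^m)$. Since $i^m=1$,

$$r_j'=r_jZ_j^m=r_j+O(m(5/\Lambda)^m).$$

This gives (i) of Lemma 7.1. On $4\le|Z|\le6$, the relation $\sum r_j=0$ cancels the first-order terms, so that

$$P=q_0(Z^2+1)^p\bigl(1+O((6/\Lambda)^{2m})\bigr).\tag{7.3}$$

Cauchy's estimate bounds the left side of (ii) by $O((36/\Lambda)^m\delta)$. So (ii) holds.

A real zero of $Z-i-\delta r_jZ^m$ would require $\operatorname{Im}r_j\ne0$, $Z=-\operatorname{Re}r_j/\operatorname{Im}r_j$ and $(Z/\Lambda)^m=-1/\operatorname{Im}r_j$. This is impossible for large $\Lambda$. Thus $P$ has no real zeros, and the real linear iteration cannot approach a zero.

In the variable $Z$, $\min|\rho_i|=1+O(\delta)$. By (7.3), the coefficient of $Z^2$ in $P/P(0)$ tends to $p\ge6$. So the Cauchy radius is less than $1/2$. We may take $\Delta=1/5$ in case (a), and $\Delta=2^{-\kappa n\tau}$ in case (b). Since $\log(1/\delta)=\Omega(n\tau)$, condition (iv) holds for a small fixed $\kappa$. Lemma 7.1 now gives the assertion for the quadratic iteration. All the conditions we have used on $P$ are open.

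For the complex algorithm omit the conjugate factors and take $k=n-pm$. Then (7.3) holds with $(Z-i)^p$, and the coefficient of $Z$ bounds the Cauchy radius. In Lemma 7.1 replace $2pz/(z^2+1)$ by $p/(z-i)$ and (7.1) by $\mathcal S[W]=\mu_1/\mu_0$. Only $\mu_0,\mu_1$ are needed and $\deg\Pi\ge L+1\ge2$, so the same proof applies. ∎

## 8. An upper bound.

We show that the order of the exponent in Theorem 7.1 cannot be raised when $\tau\ge\log n$. The argument is a quantitative form of the convergence proof in [6].

**THEOREM 8.1.** *There is an absolute constant $C$ with the following property. Let $P\in\mathbb Z[z]$ have degree $n\ge2$, coefficients bounded by $2^\tau$ with $\tau\ge1$, and $P(0)\ne0$. Put $B=2^{n(\tau+\log_2n)}$. Let $\beta$ be the Cauchy radius and let $\vartheta$ be uniform. With probability at least $1-1/B$, the real algorithm converges to a factor, or stops at an exact zero, for every $L\ge(M+1)B^C$.*

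*Proof.* The radius $\beta$ and all $|\rho_i|$ lie between $1/B$ and $B$. Mahler [8] proved that the zeros of a square-free integer polynomial of degree at most $n$ and Mahler measure $\mathcal M$ are at least $n^{-(n+2)/2}\mathcal M^{1-n}$ apart. The square-free part of $P$ has $\mathcal M\le2^\tau\sqrt{n+1}$. So distinct zeros are at least $B^{-O(1)}$ apart.

With $y=\cos\vartheta$,

$$|\sigma(\rho)|^2=4\beta^2|\rho|^2y^2-4\beta(|\rho|^2+\beta^2)(\operatorname{Re}\rho)\,y+|\rho^2+\beta^2|^2 .$$

Let $\rho,\rho'$ be zeros which are neither equal nor conjugate. The quadratics $(z-\rho)(z-\bar\rho)$ and $(z-\rho')(z-\bar\rho')$ differ at $z=\rho$ by at least $B^{-O(1)}$. Hence the pairs $(|\rho|^2,\operatorname{Re}\rho)$ and $(|\rho'|^2,\operatorname{Re}\rho')$ differ by at least $B^{-O(1)}$. So $|\sigma(\rho)|^2-|\sigma(\rho')|^2$, as a polynomial in $y$, has a coefficient of modulus $b\ge B^{-O(1)}$.

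The subset of $[-1,1]$ where this polynomial has modulus below $x$ consists of at most two intervals of length $O((x/b)^{1/2})$. Its probability is $O((x/b)^{1/4})$. Sum over the pairs of zeros. With probability at least $1-1/B$, all these differences have modulus at least $B^{-O(1)}$.

In that event $|\sigma(\rho_i)|$ is minimized by a single real zero $\rho_1$ or a single pair $\rho_1,\bar\rho_1$. Every other zero satisfies

$$|\sigma(\rho_1)/\sigma(\rho_i)|\le1-B^{-O(1)},\qquad|\rho_i-s_1|\ge B^{-O(1)}.$$

By (2.2), its relative weight $|c_i/c_1|$ is at most $nB^{2M}\exp(-(L-M)B^{-O(1)})$. Given $C'$, a large $C$ makes these relative weights smaller than $B^{-C'}$. By (2.1) it does the same for the error in the first Stage 3 shift, measured by coefficients in the quadratic case.

Suppose now that these weights and this error are at most $x\le B^{-C'}$. By (2.1), (2.3) and (2.4), the next relative weights are at most $B^{O(1)}x^2$ and the next error is at most $B^{O(1)}x^3$. Both are below $x/2$ if $C'$ is large. Induction gives convergence. ∎

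## 9. Consequences for the implementation.

The rules of [6, § 9] take $M=5$ and the Cauchy radius. They end Stage 2 no later than the second successive step at which the constant coefficient of the monitored quadratic changes by at most half its modulus.

**COROLLARY 9.1.** *In every sufficiently large even degree there is a nonempty open set of real polynomials on which the algorithm with these rules, run in exact arithmetic, fails to converge for every admissible $\vartheta$.*

*Proof.* Take the polynomials of Theorem 7.1. By (7.2), the constant coefficient in the variable $Z$ is $1+O(\delta)$ during the first steps of Stage 2. The test is therefore passed at the first opportunity, and Theorem 7.1 applies to whichever iteration is selected. ∎

Theorem 7.1(a) holds simultaneously for all amplitudes and all $L\le2^{\kappa n\tau}$. So the bound is not avoided by changing the test, trying both iterations, returning to Stage 2, or restarting with new amplitudes.

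We have not estimated $p$, $\kappa$ or the size of the open sets. In fixed precision our clusters may be indistinguishable from multiple zeros, and a test based on roundoff would then accept a point near a cluster. Our results concern the mathematical algorithm and do not exhibit a failure of a double precision program.
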